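# On the Sample Complexity of Auditing for Exact Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Deshpande, Bhattacharyya and Shah call a distribution *ideal* if its Bayes optimal classifier is exactly fair for every cost matrix. They steer Gaussian data to a nearby ideal distribution and propose the resulting KL gap as a measure of data bias. We determine how many samples are needed to tell a gap of zero from a gap of $\varepsilon$ for well-conditioned Gaussians in $d$ dimensions. Standard covariance testing and estimation place the answer between $d/\varepsilon$ and $d^2/\varepsilon$.

For two classes, we prove a lower bound of $\Omega(d^2/(\varepsilon\log^2 d))$ and match it whenever $\varepsilon\ge d^{-1/8}$. For any fixed number of classes greater than two, the answer is $\Theta(d^2/\varepsilon)$, so no audit improves on learning all the covariance matrices. In contrast, the equal opportunity gap of binary Bayes classifiers, averaged over thresholds, can be estimated to any fixed accuracy from $O(d)$ samples.

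## 1 Introduction

Before biased data can be repaired, its bias has to be detected. Pre-processing methods reweigh or transform a data set in the hope that models trained on it will be fair [2, 3]. Dutta et al. [4] look for a nearby distribution on which fairness and accuracy agree. Sharma et al. [1] make this goal exact. They give parametric conditions under which every cost-sensitive Bayes classifier on Gaussian data is fair, and they minimize KL divergence subject to these conditions.

The results of [1] assume that the means and covariances are known. Its discussion suggests using the optimal value of the program to audit data, and estimating the moments when only samples are available. Estimating a covariance matrix to constant KL error takes order $d^2$ samples, which is a serious cost for language model representations with $d=4096$. However, an audit asks for only one number. Testing whether a covariance matrix equals a given one takes order $d$ samples [5], so one could hope for a quadratic saving. We show that the saving is exactly $\log^2 d$ for two classes and disappears for three.

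Our two-class problem is closest to the estimation of covariance spectra, studied by Kong and Valiant [6]. We borrow their idea of unbiased estimators for spectral moments, together with the weighted Chebyshev moment matching of Musco et al. [8]. Logarithmic savings over learning are familiar for discrete distributions [7], and a parallel question is studied for quantum states [9].

Lower bounds by moment matching usually reduce to independent coordinates. An unknown eigenbasis prevents that reduction here. We use instead the loop equations for orthogonal matrix integrals [10], with a weighted contraction in the spirit of Chatterjee [11].

Our multi-class bound resembles correlation testing for unlabeled graphs [12], with a hidden rotation in place of a hidden permutation. The use of invariant polynomials in such testing problems is developed by Kunisky, Moore and Wein [13]. We are not aware of earlier bounds for the KL gap beyond those implied by covariance testing and estimation.

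### 1.1 Our Results

- For two classes, distinguishing an ideal distribution from one with KL gap $\varepsilon$ requires $\Omega(d^2/(\varepsilon\log^2 d))$ samples (Theorem 3.2).
- This bound is tight for $\varepsilon\ge d^{-1/8}$, including the power of the logarithm (Theorem 3.4).
- For $3\le k\le d$ classes, an audit requires $\Omega(\sqrt k\,d^2/\varepsilon)$ samples in total. For fixed $k\ge3$, estimating all the moments, as suggested in [1], is therefore optimal (Theorem 4.1).
- For two classes, the unfairness of the outcomes can be estimated from $O(d)$ samples (Proposition 5.1). Thus the nearly quadratic cost comes from choosing the KL gap as the measure of bias.

## 2 Problem Setup and Preliminaries

Let $(X,A,Y)\sim D$, with features $X\in\mathbb R^d$, group $A\in\{0,1\}$ and class $Y\in\{0,\dots,k-1\}$. Every subgroup $(Y,A)=(i,a)$ has probability $1/(2k)$ and feature distribution $P_{ia}=\mathcal N(\mu_{ia},\Sigma_{ia})$, with $\Sigma_{ia}\succ0$. All distributions $D$ and $\tilde D$ below have this form, so
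$$D_{\rm KL}(\tilde D\|D)=\frac1{2k}\sum_{i,a}D_{\rm KL}(\tilde P_{ia}\|P_{ia}).$$

**Definition 2.1** ([1])**.** $D$ is *ideal* if, for every cost matrix, the group-aware Bayes optimal classifier has the same true positive rates in both groups. Ties are broken by a fixed rule.

For $k=2$, the relevant classifiers are $h_t=\mathbb I(\eta(x,a)\ge t)$, where $\eta(x,a)=\Pr(Y=1\mid X=x,A=a)$.

**Definition 2.2.** $D$ is *aligned* if one invertible affine map carries $P_{i0}$ to $P_{i1}$ for every $i$. The *KL gap* of $D$ is
$$\operatorname{gap}(D)=\inf\{D_{\rm KL}(\tilde D\|D):\tilde D\text{ is aligned}\}.$$

**Remark 2.3** (Relation to the program of [1])**.** Proposition 3.2 of [1] requires the two groups to coincide after each is whitened with respect to a class. Alignment is the same requirement with any whitening allowed. Insisting on symmetric square roots would assign positive bias to some ideal distributions, such as those in which one group is a rotation of the other. Our results concern the coordinate-free version above.

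Fix $\kappa\ge2$. We call $D$ *regular* if $\kappa^{-1}I\preceq\Sigma_{ia}\preceq\kappa I$ and $\|\mu_{ia}\|\le\kappa$ for all $i,a$.

**Definition 2.4.** An *$\varepsilon$-audit* receives $n$ independent samples from each subgroup of an unknown regular $D$. It must accept with probability at least $2/3$ if $D$ is aligned, and reject with probability at least $2/3$ if $\operatorname{gap}(D)\ge\varepsilon$. Let $n^*(d,k,\varepsilon)$ be the least $n$ for which an audit exists.

An estimator of the gap with error below $\varepsilon/2$ gives an audit, so our lower bounds also apply to estimation.

Throughout, $c$ and $C$ are positive constants that depend at most on $\kappa$ and may change between uses. We assume that $d$ exceeds a constant and that $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. For matrices, $\|\cdot\|$ is the operator norm.

## 3 Auditing with Two Classes

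For two classes, the KL gap is exactly the divergence from the nearest ideal Gaussian distribution.

**Proposition 3.1.** *Every aligned distribution is ideal. If $k=2$, every ideal distribution is aligned.*

A closely related equivalence for pairs of Gaussians appears in Wang and Zhang [14]. All proofs for this section are given in Appendix A.

### 3.1 The Lower Bound

**Theorem 3.2.** $\displaystyle n^*(d,2,\varepsilon)\ge \frac{c\,d^2}{\varepsilon\log^2 d}.$

We give one subgroup a randomly rotated precision matrix with one of two spectra. The spectra are far apart but share their first $O(\log d)$ moments. The main step is to show that the two likelihoods then agree at every typical sample.

**Lemma 3.3.** *Let $K=\lceil3\log_2d\rceil$. Let $R,R',B$ be symmetric $d\times d$ matrices of norm at most one, with $\operatorname{Tr}R^j=\operatorname{Tr}R'^j$ for $1\le j\le K$. For a Haar orthogonal matrix $O$, put*
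$$Z_R(\beta)=\mathbb E\exp\big(\beta d\operatorname{Tr}(ORO^TB)\big).$$
*Then $|\log Z_R(\beta)-\log Z_{R'}(\beta)|\le1/d$ for $0\le\beta\le10^{-5}$.*

Each logarithm can be of order $d^2$. The range of $\beta$ does not shrink with $d$ or $K$, which is what gives the sharp power of $\log d$.

### 3.2 A Matching Audit

**Theorem 3.4.** *If $\varepsilon\ge d^{-1/8}$, then* $\displaystyle n^*(d,2,\varepsilon)\le \frac{C\,d^2}{\varepsilon\log^2 d}.$

Sample covariances locate the eigenvalues of $\Sigma_{0a}^{-1}\Sigma_{1a}$ to within $O(\sqrt{d/n})$. We reduce the root mean square error by a factor of $\log d$, using unbiased estimates of spectral polynomials of degree about $\sqrt{n/d}\,\log d$.

## 4 Auditing with More Classes

With a third class, the logarithmic saving is lost.

**Theorem 4.1.** *For $3\le k\le d$,*
$$\frac{c\,d^2}{\varepsilon\sqrt k}\le n^*(d,k,\varepsilon)\le\frac{C\,d^2}{\varepsilon}.$$

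The proof is given in Appendix B. One symmetric matrix is determined up to rotation by $d$ numbers, whereas a pair retains order $d^2$ parameters. Two independent random pairs are therefore far from being aligned. On the other hand, the number of rotation invariants of each degree is bounded independently of $d$. This makes a hidden alignment undetectable at a small constant signal-to-noise ratio.

## 5 Auditing Outcomes Instead

For $k=2$, let $\Delta_{\rm EO}(h_t,D)$ be the absolute difference between the groups in $\Pr(h_t=1\mid Y=1,A=a)$. Define
$$\bar\Delta(D)=\int_0^1\Delta_{\rm EO}(h_t,D)\,dt,$$
which vanishes on ideal distributions.

**Proposition 5.1.** *For every $\alpha>0$ there is a constant $C_{\alpha,\kappa}$ such that $C_{\alpha,\kappa}\,d$ samples suffice to estimate $\bar\Delta(D)$ within $\alpha$, with probability at least $2/3$, for every regular $D$.*

The proof is given in Appendix C.

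**Remark 5.2.** The two hypotheses in the proof of Theorem 3.2 produce samples at total variation distance $o(1)$. Proposition 5.1 then forces the non-ideal instances to satisfy $\bar\Delta\to0$ as $d\to\infty$, although their gap is at least $\varepsilon$. In high dimensions, a constant KL gap need not indicate appreciably unfair outcomes.

## 6 Discussion and Future Work

For full covariance matrices and a fixed number of classes, an audit based on estimating all the moments can be improved by at most a factor of $\log^2d$. A substantially cheaper audit must assume more structure, as the diagonal model in the multi-class experiment of [1] does, or measure a different quantity.

Some questions remain open. For $k\ge3$, our gap is measured to aligned distributions, and we have not shown that Theorem 4.1 holds for the distance to all ideal Gaussian distributions. Our bounds do not settle the dependence on a growing $k$. We have also not optimized constants or running times, or removed the regularity assumption and the restriction on $\varepsilon$ from Theorem 3.4.

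## A Proofs for Section 3

### A.1 Ideal and Aligned Distributions

For $k=2$, define the *canonical pair* of group $a$ by
$$\Gamma_a=\Sigma_{0a}^{-1/2}\Sigma_{1a}\Sigma_{0a}^{-1/2},\qquad v_a=\Sigma_{0a}^{-1/2}(\mu_{1a}-\mu_{0a}).$$
We compare pairs in the pseudometric
$$\operatorname{dist}\big((\Gamma,v),(\Gamma',v')\big)^2=\min_{O\in O(d)}\big(\|\Gamma-O\Gamma'O^T\|_F^2+\|v-Ov'\|^2\big).$$
The affine maps preserving $\mathcal N(0,I)$ are the orthogonal maps. Hence $D$ is aligned exactly when its two canonical pairs are at distance zero.

**Proof of Proposition 3.1.** An aligning map preserves the vector of class posteriors. Given the class, this vector therefore has the same law in both groups, so $D$ is ideal.

Conversely, let $k=2$ and let $D$ be ideal. Then the law of $\eta$ given $Y=1$ is the same in both groups. Writing $p_{ia}$ for the density of $P_{ia}$, the same is true of the function
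$$H_a(s)=\int p_{1a}^sp_{0a}^{1-s}=\mathbb E\Big[\big(\tfrac{1-\eta}{\eta}\big)^{1-s}\,\Big|\,Y=1,A=a\Big],\qquad0<s<1.$$
Drop the index $a$ and put $\Sigma(s)=s\Sigma_0+(1-s)\Sigma_1$. Gaussian integration gives
$$-2\log H(s)=\log\frac{\det\Sigma(s)}{(\det\Sigma_0)^s(\det\Sigma_1)^{1-s}}+s(1-s)(\mu_1-\mu_0)^T\Sigma(s)^{-1}(\mu_1-\mu_0).\tag{1}$$
For an eigenvalue $\lambda$ of $\Gamma$, let $m_\lambda$ be its multiplicity and let $w_\lambda$ be the squared norm of the projection of $v$ onto its eigenspace. Then (1) equals
$$\sum_\lambda\Big[m_\lambda\log\frac{s+(1-s)\lambda}{\lambda^{1-s}}+\frac{s(1-s)w_\lambda}{s+(1-s)\lambda}\Big].$$
The derivative is a rational function of $s$. For $\lambda\ne1$, its residue at $\lambda/(\lambda-1)$ is $m_\lambda$, and the coefficient of the double pole there determines $w_\lambda$. The remaining term determines $w_1$, and the dimension determines $m_1$. So the two canonical pairs differ by an orthogonal map. ∎

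Both lower bounds use the following lemma. Write $\Lambda_{ia}=\Sigma_{ia}^{-1}$.

**Lemma A.1.** *There are absolute constants $\xi_0,C_0>0$ with the following property. Let $\mathcal S$ be a set of classes containing $0$, with $\Lambda_{00}=\Lambda_{01}=I$ and $\frac12I\preceq\Lambda_{ia}\preceq2I$ for $i\in\mathcal S$. Suppose that an aligned $\tilde D$ satisfies $D_{\rm KL}(\tilde P_{ia}\|P_{ia})\le\xi^2\le\xi_0^2$ for all $i\in\mathcal S$ and both $a$. Then some orthogonal $O$ satisfies*
$$\|\Lambda_{i1}-O\Lambda_{i0}O^T\|_F\le C_0\xi\qquad\text{for all }i\in\mathcal S.$$

*Proof.* Each divergence is at least $\frac12\sum_j(x_j-1-\log x_j)$, where the $x_j$ are the eigenvalues of $\Lambda_{ia}^{1/2}\tilde\Lambda_{ia}^{-1}\Lambda_{ia}^{1/2}$. For small $\xi_0$, this forces $x_j\in[\frac12,2]$ and $\sum_j(1/x_j-1)^2\le C\xi^2$. Thus $\|\tilde\Lambda_{ia}-\Lambda_{ia}\|_F\le C\xi$.

Alignment gives a matrix $G$ with $\tilde\Lambda_{i1}=G\tilde\Lambda_{i0}G^T$ for all $i$. Taking $i=0$ shows that $G=\tilde\Lambda_{01}^{1/2}O\tilde\Lambda_{00}^{-1/2}$ for an orthogonal $O$, and so $\|G-O\|_F\le C\xi$. All these matrices have bounded operator norm. Replacing $G$ by $O$ and each $\tilde\Lambda_{ia}$ by $\Lambda_{ia}$ proves the claim. ∎

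### A.2 Proof of Lemma 3.3

Put $M=ORO^T$ and $\tau=\frac1d\operatorname{Tr}$. Let $\langle\cdot\rangle_R$ denote expectation under the probability measure proportional to $e^{\beta d\operatorname{Tr}(MB)}\,dO$. Then
$$\frac{\partial}{\partial\beta}\log Z_R=d^2\langle\tau(MB)\rangle_R.\tag{2}$$

**The loop equation.** For an antisymmetric matrix $X$, let $\partial_X$ be the derivative at $t=0$ along $M\mapsto e^{tX}Me^{-tX}$. By invariance of Haar measure, every polynomial $f$ of $M$ satisfies
$$\big\langle\partial_Xf+\beta d^2f\,\partial_X\tau(MB)\big\rangle_R=0.\tag{3}$$
For a word $w=w_1\cdots w_\ell$ in the letters $M$ and $B$, we have
$$\partial_Xw=\sum_{j=0}^\ell e_j(w)\,w_{\le j}Xw_{>j},\qquad e_j(w)=\mathbb I(w_{j+1}=M)-\mathbb I(w_j=M),$$
where indicators of nonexistent letters are zero. The transpose of a word is its reversal.

Let $X$ range over $E_{rs}-E_{sr}$ for $r<s$, where the $E_{rs}$ are matrix units. Direct expansion gives
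$$\sum_XXPX=P^T-\operatorname{Tr}(P)I,\qquad\sum_X\operatorname{Tr}(XP)\operatorname{Tr}(XQ)=\operatorname{Tr}(PQ^T)-\operatorname{Tr}(PQ).$$
For words $w$ and $u$, the second identity shows that
$$J(w,u):=\sum_X\operatorname{Tr}(Xw)\,\partial_X\tau(u)=\sum_{j=0}^{|u|}e_j(u)\Big[\tau\big(w(u_{>j}u_{\le j})^T\big)-\tau(wu_{>j}u_{\le j})\Big].$$
This is a signed sum of at most $2(|u|+1)$ normalized traces of words of length $|w|+|u|$.

Suppose that $w$ begins with $M$ and ends with $B$, so that $e_0(w)=1$ and $e_\ell(w)=0$. Let $\Pi=\prod_i\tau(u_i)$ for any words $u_i$, and let $\Pi_{-i}$ omit the $i$th factor. Apply (3) to $f=\operatorname{Tr}(Xw)\Pi$, sum over $X$, and divide by $d^2$. Moving the $j=0$ term to the left gives
$$
\begin{aligned}
\big(1-\tfrac1d\big)\langle\tau(w)\Pi\rangle_R={}&-\sum_{j=1}^{\ell-1}e_j(w)\langle\tau(w_{\le j})\tau(w_{>j})\Pi\rangle_R+\frac1d\sum_{j=1}^{\ell-1}e_j(w)\langle\tau(w_{\le j}^Tw_{>j})\Pi\rangle_R\\
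&+\frac1{d^2}\sum_i\langle J(w,u_i)\Pi_{-i}\rangle_R+\beta\langle J(w,MB)\Pi\rangle_R.
\end{aligned}\tag{4}
$$
The coefficients in (4) do not depend on $R$.

**A maximum principle.** For a finite list $\mathbf w$ of nonempty words, let $|\mathbf w|$ be its total length and put
$$\Phi(\mathbf w)=\Big\langle\prod_{w\in\mathbf w}\tau(w)\Big\rangle_R-\Big\langle\prod_{w\in\mathbf w}\tau(w)\Big\rangle_{R'}.$$
Then $|\Phi|\le2$, and $\Phi$ satisfies the linear relations (4). Give the list the weight
$$\omega(\mathbf w)=\prod_{w\in\mathbf w}\omega_{|w|},\qquad\omega_\ell=\frac{64^\ell}{32\,\ell^2}\ge2^\ell.$$

Suppose that the list on the left of (4) has total length at most $K$. All lists on the right then have total length at most $K+2$. For each of the four terms on the right, we sum the weights of its lists times the absolute values of their coefficients, and divide by the weight on the left.

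1. The first term contributes at most
$$\sum_{j=1}^{\ell-1}\frac{\omega_j\omega_{\ell-j}}{\omega_\ell}=\frac1{32}\sum_{j=1}^{\ell-1}\Big(\frac1j+\frac1{\ell-j}\Big)^2\le\frac{\pi^2}{48}<\frac14.$$
2. The second contributes at most $K/d$.
3. The third has at most $4K$ summands, and $\omega_{\ell+\ell'}/(\omega_\ell\omega_{\ell'})\le32K^2$. It contributes at most $128K^3/d^2$.
4. The fourth contributes at most $6\beta\cdot64^2<\frac14$.

For large $d$, the total is at most $\frac34(1-\frac1d)$.

Let $\Phi_*$ be the maximum of $|\Phi(\mathbf w)|/\omega(\mathbf w)$ over $|\mathbf w|\le K+2$, and take a list attaining it. There are three cases.

- If its length exceeds $K$, then $\Phi_*\le2\cdot2^{-K-1}$.
- If its length is at most $K$ and every word is a power of a single letter, then $\Phi_*=0$ by the moment assumption.
- Otherwise, its length is at most $K$ and some word contains both letters. Rotate that word cyclically so that it begins with $M$ and ends with $B$. Then (4) gives $\Phi_*\le\frac34\Phi_*$, so $\Phi_*=0$.

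Thus $|\Phi(MB)|\le\omega_22^{-K}\le32d^{-3}$. Integrating (2) from $0$ to $\beta$ proves the lemma. ∎

### A.3 Proof of Theorem 3.2

**Two spectra.** Let $m=K+1$. Let $R$ and $R'$ be diagonal matrices with entries
$$\cos\frac{2j\pi}m\qquad\text{and}\qquad\cos\frac{(2j+1)\pi}m\qquad(0\le j<m),$$
respectively. Each entry is repeated $\lfloor d/m\rfloor$ times, and the remaining entries are zero. A trigonometric polynomial of degree less than $m$ has the same average over the two sets of angles. So the first $K$ moments of $R$ and $R'$ agree.

For large $m$, at least $m/4$ of the angles $2j\pi/m$ lie within $\pi/4$ of $\pi/2$ or $3\pi/2$. Their cosines are at distance at least $1/m$ from every cosine in the second list. Fewer than $m$ entries can be matched to padding zeros. The Hoffman–Wielandt inequality therefore gives
$$\min_O\|R'-ORO^T\|_F^2\ge\frac{(m/4)\lfloor d/m\rfloor-m}{m^2}\ge\frac d{8m^2}.\tag{5}$$

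**Two hypotheses.** Put $\theta=6C_0m\sqrt{\varepsilon/d}$, which is at most $\frac12$ for large $d$. All means are zero, and
$$\Lambda_{00}=\Lambda_{01}=I,\qquad\Lambda_{10}=I+\theta R.$$
Draw a Haar orthogonal $O$. Under the null, $\Lambda_{11}=I+\theta ORO^T$. Under the alternative, $\Lambda_{11}=I+\theta OR'O^T$.

All these distributions are regular, and the null is aligned. Suppose that an alternative had gap less than $\varepsilon$. Lemma A.1 with $\xi=2\sqrt\varepsilon$, together with (5), would give $\theta\sqrt{d/8}/m\le2C_0\sqrt\varepsilon$. This contradicts the choice of $\theta$.

**Indistinguishability.** Let $n=\lfloor c_1d/\theta^2\rfloor$ for a small constant $c_1\le1$. Then $n\ge d$ for large $d$. Only the sample $x_1,\dots,x_n$ from $P_{11}$ depends on the hypothesis. Put $S=\frac1n\sum_lx_lx_l^T$.

Since $\theta\le\sqrt{d/n}$, standard covariance concentration gives an absolute constant $C_1$ such that the event
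$$\|S-I\|\le C_1\sqrt{d/n}\tag{6}$$
has probability $1-o(1)$ under both hypotheses. On this event, put
$$B=\frac{I-S}{C_1\sqrt{d/n}},\qquad\beta=\frac{C_1\theta}2\sqrt{\frac nd}.$$
Then $\|B\|\le1$, and $\beta\le10^{-5}$ if $c_1$ is small enough. Relative to standard Gaussian measure, the null density of the sample is
$$\det(I+\theta R)^{n/2}\,e^{-n\theta\operatorname{Tr}R/2}\,Z_R(\beta).$$
The alternative density is the same expression with $R'$.

The middle factors are equal. By moment matching, the logarithms of the first factors differ by at most
$$nd\sum_{j>K}\theta^j\le2d^2\theta^{K-1}=O(1/d).$$
By Lemma 3.3, the logarithms of the last factors differ by at most $1/d$. So the likelihood ratio is $1+O(1/d)$ on the event (6), and the total variation distance is $o(1)$. An audit would require distance at least $1/3$. Since $n=\Theta(d^2/(\varepsilon\log^2d))$, the theorem follows. ∎

### A.4 Proof of Theorem 3.4

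Take $n=\lceil C_2d^2/(\varepsilon\log^2d)\rceil$ for a large constant $C_2$, and put $\delta=\sqrt{d/n}$. The other constants below do not depend on $C_2$. Since $\varepsilon\ge d^{-1/8}$, for large $d$ we have
$$d^{-0.6}\le\delta\le d^{-1/2}\log d,\qquad\delta^{1/4}=o(\varepsilon).\tag{7}$$
We estimate the canonical pair $(\Gamma,v)$ of each group separately, and drop the index $a$. The sorted eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Gamma$ lie in $\mathcal I=[\kappa^{-2},\kappa^2]$, and $\|v\|\le C$. We need two helper results.

**Lemma A.2.** *Let $f$ be a real polynomial of degree at most $L$, where $1\le L\le\min(d,\,n/(8d))$. There is an unbiased estimator $\hat T(f)$ of $\operatorname{Tr}f(\Gamma)$ with*
$$\operatorname{Var}\hat T(f)\le\sup\{|f(z)|^2:z\in\mathbb C\text{ within distance }C\delta\text{ of }\mathcal I\}.$$

*Proof.* Split the samples from each class into $b=2L$ batches of size $\nu+1=\lfloor n/b\rfloor\ge4d$. From the sample covariances $S_0,S_1$ of a batch, form
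$$V=\frac{\nu-d-1}{\nu}S_0^{-1},\qquad W=VS_1.$$
This gives independent matrices $W_1,\dots,W_b$ with mean $\Sigma_0^{-1}\Sigma_1$. Let $\hat T(x^l)$ be the average of $\operatorname{Tr}(W_{s_1}\cdots W_{s_l})$ over ordered tuples of distinct indices, and extend linearly. This estimator is unbiased and invariant under linear changes of coordinates. For the analysis, we may therefore assume that $\Sigma_0=I$ and $\Sigma_1=\Gamma=\operatorname{diag}(\lambda)$.

With $h=\nu-d$, the inverse Wishart formula [15] states that
$$\operatorname{Cov}(V_{ij},V_{i'j'})=\frac{2I_{ij}I_{i'j'}+(h-1)(I_{ii'}I_{jj'}+I_{ij'}I_{ji'})}{h(h-3)}.$$
It gives $\mathbb EV^2\preceq CI$ and $\operatorname{Var}\operatorname{Tr}(QV)\le C\|Q\|_F^2/\nu$ for every matrix $Q$. Conditioning on $V$, we obtain
$$\operatorname{Var}\operatorname{Tr}(QW)\le\frac{2\|\Gamma\|^2}\nu\,\mathbb E\|QV\|_F^2+\operatorname{Var}\operatorname{Tr}(\Gamma QV)\le\sigma^2\|Q\|_F^2,\qquad\sigma^2=\frac{Cb}n.\tag{8}$$

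Write $W_s=\Gamma+E_s$ and $(b)_r=b(b-1)\cdots(b-r+1)$. Expanding each monomial gives
$$\hat T(f)-\operatorname{Tr}f(\Gamma)=\sum_{r=1}^L\frac1{(b)_r}\sum_{s_1,\dots,s_r\text{ distinct}}F_r(E_{s_1},\dots,E_{s_r}),$$
where
$$F_r(E_1,\dots,E_r)=\sum_{i_1,\dots,i_r}f[\lambda_{i_1},\dots,\lambda_{i_r},\lambda_{i_1}]\,(E_1)_{i_1i_2}\cdots(E_r)_{i_ri_1}.$$
Here we used that the $r$th divided difference of $x^l$ is the complete homogeneous polynomial of degree $l-r$. The divided differences are bounded in absolute value by $a_r=\sup_{\mathcal I}|f^{(r)}|/r!$.

Terms with different sets $\{s_1,\dots,s_r\}$ are uncorrelated. For one set, the sum over its orderings is a multilinear form with a coefficient tensor $\mathcal T_r$. By (8) and independence, its second moment is at most $\sigma^{2r}\|\mathcal T_r\|_F^2$.

For a permutation $\pi$ of $r$ elements, let $P_\pi$ be the matrix that permutes the factors of $(\mathbb R^d)^{\otimes r}$. Each $r$-cycle arises from $r$ orderings, so entrywise
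$$|\mathcal T_r|\le ra_r\sum_{\pi\text{ an }r\text{-cycle}}P_\pi.$$
We have $\langle P_\pi,P_{\pi'}\rangle=d^{\operatorname{cyc}(\pi^{-1}\pi')}$, where $\operatorname{cyc}$ counts cycles. The sum of $d^{\operatorname{cyc}(\pi)}$ over all permutations is $d(d+1)\cdots(d+r-1)\le(2d)^r$. Hence $\|\mathcal T_r\|_F^2\le r\cdot r!\,(2d)^ra_r^2$.

Using $(b)_r\ge(b/2)^r$, we conclude that
$$\operatorname{Var}\hat T(f)\le\sum_{r=1}^L\frac{\binom br}{(b)_r^2}\,\sigma^{2r}\,r\cdot r!\,(2d)^ra_r^2\le\sum_{r\ge1}(C\delta)^{2r}a_r^2.$$
Cauchy's estimate on discs of radius $2C\delta$ finishes the proof. ∎

**Lemma A.3.** *If $\Gamma'$ is symmetric, has the same spectrum as $\Gamma$, and satisfies $\|\Gamma-\Gamma'\|\le C\delta$, then $\operatorname{dist}((\Gamma,v),(\Gamma',v))^2\le C\delta^{1/4}$.*

*Proof.* Put $F(x)=v^T[\mathbb I(\Gamma\le x)-\mathbb I(\Gamma'\le x)]v$, where the indicators denote spectral projections. This function is supported in $\mathcal I$. Since $\|e^{it\Gamma}-e^{it\Gamma'}\|\le\min(C\delta|t|,2)$, its Fourier transform is bounded by $C\min(\delta,1/|t|)$. Plancherel's theorem gives $\|F\|_1\le C\|F\|_2\le C\sqrt\delta$.

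Let $u=\delta^{1/4}$. By averaging over shifts, some grid $(x_j)$ of spacing $u$ satisfies $\sum_j|F(x_j)|\le\|F\|_1/u\le Cu$. Let $\Pi_j$ be the spectral projection of $\Gamma$ on $(x_j,x_{j+1}]$. Choose an orthogonal $O_1$ with $O_1\Gamma'O_1^T=\Gamma$, and put $v'=O_1v$. Then
$$\sum_j\big(\|\Pi_jv\|-\|\Pi_jv'\|\big)^2\le\sum_j\big|\|\Pi_jv\|^2-\|\Pi_jv'\|^2\big|\le Cu.$$

In the range of each $\Pi_j$, choose a reflection or the identity that turns $\Pi_jv'$ into the direction of $\Pi_jv$. Their direct sum $O_2$ satisfies $\|O_2v'-v\|^2\le Cu$. Each block of $O_2\Gamma O_2^T-\Gamma$ has rank at most two and norm at most $u$. There are $O(1/u)$ blocks, so its squared Frobenius norm is also at most $Cu$. ∎

**Estimating the spectrum.** Let $f_l(x)=T_l(x/(2\kappa^2))$, where $T_l$ is the Chebyshev polynomial. The function $\arccos$ is analytic near $[0,\frac12]$ and real on it. Lemma A.2 therefore gives $\operatorname{Var}\hat T(f_l)\le e^{Cl\delta}$.

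Choose $L=\lfloor c\log d/\delta\rfloor$ so that these variances are at most $d^{0.2}$ for $l\le L$. By (7), this $L$ satisfies the hypothesis of the lemma.

Let $(\hat\Gamma,\hat v)$ be the canonical pair formed from the sample moments. By covariance concentration and Markov's inequality, with probability at least $0.98$,
$$\|\hat\Gamma-\Gamma\|+\|\hat v-v\|\le C\delta,\qquad\sum_{l=1}^L\frac1{l^2}\Big(\hat T(f_l)-\sum_jf_l(\lambda_j)\Big)^2\le200d^{0.2}.\tag{9}$$
Select any sorted $\check\lambda\in\mathcal I^d$ that satisfies the second inequality in place of $\lambda$ and lies coordinatewise within $C\delta$ of the spectrum of $\hat\Gamma$. On the event (9), $\lambda$ itself is a candidate by Weyl's inequality. Thus, with $b_l=\frac1d\sum_j(f_l(\lambda_j)-f_l(\check\lambda_j))$,
$$\|\check\lambda-\lambda\|_\infty\le C\delta,\qquad\sum_{l=1}^Lb_l^2/l^2\le Cd^{-1.8}.$$

Let $\psi$ and $\check\psi$ be the empirical laws of $\arccos(\lambda_j/(2\kappa^2))$ and $\arccos(\check\lambda_j/(2\kappa^2))$. Smooth each by adding an independent angle with Jackson's density and folding the circle onto $[0,\pi]$. This density is an even nonnegative trigonometric polynomial of degree at most $L$, with second moment $O(L^{-2})$. Call the smoothed laws $\psi^*$ and $\check\psi^*$.

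Write $\mathsf W_p$ for the Wasserstein distances. Smoothing moves each law by $O(1/L)$ in $\mathsf W_2$. Using the same added angle for both laws shows that $\mathsf W_\infty(\psi^*,\check\psi^*)\le C\delta$.

The difference of the smoothed distribution functions has sine coefficients bounded by $C|b_l|/l$ for $l\le L$, and zero beyond $L$. Parseval's identity gives $\mathsf W_1(\psi^*,\check\psi^*)\le Cd^{-0.9}$. On an interval, the monotone coupling is optimal for every $\mathsf W_p$, so $\mathsf W_2^2\le\mathsf W_1\mathsf W_\infty$. Therefore
$$\|\check\lambda-\lambda\|_2^2\le Cd\,\mathsf W_2(\psi,\check\psi)^2\le C\big(d/L^2+\delta d^{0.1}\big)\le C\varepsilon/C_2+o(\varepsilon).\tag{10}$$

**The audit.** Replace the eigenvalues of $\hat\Gamma$ by $\check\lambda$ to obtain $\check\Gamma$. For the analysis, replace them by $\lambda$ to obtain $\Gamma'$. Then $\|\check\Gamma-\Gamma'\|_F=\|\check\lambda-\lambda\|_2$ and $\|\Gamma'-\Gamma\|\le C\delta$. Lemma A.3, with (7), (9) and (10), gives
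$$\operatorname{dist}\big((\check\Gamma,\hat v),(\Gamma,v)\big)^2\le C\varepsilon/C_2+o(\varepsilon).$$

If $D$ is aligned, its true canonical pairs are at distance zero. In general, we can align $D$ by changing only $P_{11}$, so that group $1$ has canonical pair $(O\Gamma_0O^T,Ov_0)$. All spectra lie in $\mathcal I$, so the Gaussian KL formula gives
$$\operatorname{gap}(D)\le C_3\operatorname{dist}\big((\Gamma_0,v_0),(\Gamma_1,v_1)\big)^2.$$
The audit accepts when the two estimated pairs are at distance less than $\frac12\sqrt{\varepsilon/C_3}$. For large $C_2$, it is correct with probability at least $0.96$. ∎

## B Proof for Section 4

**Upper bound.** With $n=Cd^2/\varepsilon$ and $k\le d$, all sample means and covariances are within $c\sqrt\varepsilon$ of their true values, in Euclidean and Frobenius norm, with probability at least $2/3$. Accept if some regular aligned distribution has all its parameters within $c\sqrt\varepsilon$ of the estimates. On this event, an aligned $D$ is accepted. For small enough $c$, the Gaussian KL formula shows that any accepted $D$ has gap less than $\varepsilon$.

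**Two hypotheses.** Let $p=\lfloor d/3\rfloor$. Given three $p\times p$ matrices $\Theta=(\Theta_{21},\Theta_{31},\Theta_{32})$, let $P_\Theta$ be the law of
$$x_1=z_1,\qquad x_2=\Theta_{21}x_1+z_2,\qquad x_3=\Theta_{31}x_1+\Theta_{32}x_2+z_3,$$
padded with $d-3p$ independent standard normal coordinates. Here the $z_j$ are independent standard Gaussian vectors. The precision matrix is $(I-N)^T(I-N)$, where $N$ is strictly block lower triangular with blocks $\Theta$.

Divide the classes into $\lfloor k/3\rfloor$ triples. One class in each triple, and every leftover class, is $\mathcal N(0,I)$ in both groups. The other classes have the form $P_\Theta$. Each group is thus described by $m=6\lfloor k/3\rfloor\le2k$ matrices.

Let $r\in(0,1)$ be a small absolute constant, chosen below, and put $\gamma=2C_0\sqrt{10\varepsilon}/r$. Take $\varepsilon_0$ small enough that $\gamma\le r/16$ and $10\varepsilon\le\xi_0^2$. The matrices of group $0$ have independent $\mathcal N(0,\gamma^2/p^2)$ entries.

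- Under the null, the matrices of group $1$ are their conjugates by one Haar matrix $U\in O(p)$.
- Under the alternative, the matrices of group $1$ are an independent copy.

The null is aligned by $\operatorname{diag}(U,U,U,I)$. Under both hypotheses, with probability $1-o(1)$ every $N$ satisfies $\|N\|_F\le2\gamma$. On this event, all precision matrices lie between $\frac12I$ and $2I$, so $D$ is regular.

**The alternative is far from aligned.** Suppose that this event holds and $\operatorname{gap}(D)<\varepsilon$. Then, for some aligned $\tilde D$, some triple has six subgroup divergences summing to at most $2k\varepsilon/\lfloor k/3\rfloor\le10\varepsilon$.

Let $N_1,N_2$ be its matrices in group $0$, let $N_1',N_2'$ be those in group $1$, and write $\bar N=N+N^T$. Since $\|N^TN\|_F\le4\gamma^2$, Lemma A.1 gives $O\in O(d)$ with
$$\|\bar N_j'-O\bar N_jO^T\|_F\le C_0\sqrt{10\varepsilon}+8\gamma^2\le r\gamma,\qquad j=1,2.$$

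The group $O(d)$ has an $r$-net in operator norm of size at most $(C/r)^{d(d-1)/2}$ [16]. For large $d$, this is at most $(C/r)^{5p^2}$. Since $\|\bar N_j\|_F\le3\gamma$, replacing $O$ by a net point increases the bound to at most $7r\gamma$.

Condition on group $0$ and fix a net point. The $6p^2$ independent entries of $N_1',N_2'$, each of variance $\gamma^2/p^2$, must then lie in a fixed ball of radius $7r\gamma$. Bounding their density by its maximum shows that this has probability at most $(5r)^{6p^2}$.

A union bound over triples and net points gives $k(Cr)^{p^2}$, which is $o(1)$ for small $r$. Thus the alternative has gap at least $\varepsilon$ with probability $1-o(1)$.

**Reduction to noisy matrices.** Let $n=\lfloor cd^2/(\varepsilon\sqrt k)\rfloor$, so that $n\ge d$ for large $d$. Put $\sigma^2=1/(18n)$. Suppose that, in place of samples, we observe $W=\Theta+\sigma G$ for every parameter block, with independent standard Gaussian matrices $G$.

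These observations let us simulate the samples. Draw a standard Gaussian $p\times n$ matrix $X_1$. If $\sigma\|X_1\|\le1$, set
$$X_2=W_{21}X_1+Z\,(I-\sigma^2X_1^TX_1)^{1/2},$$
where $Z$ is a fresh standard Gaussian $p\times n$ matrix. Given $\Theta$ and $X_1$, the matrix $X_2-\Theta_{21}X_1$ is standard Gaussian. Generate $X_3$ in the same way from $(W_{31},W_{32})$ and the matrix obtained by stacking $X_1$ and $X_2$.

The simulation is exact until a norm condition fails. When the covariance is at most $2I$, a true $d\times n$ sample matrix has norm above $\sqrt{18n}$ with probability at most $e^{-n/2}$. So the total simulation error is $o(1)$, and it suffices to bound the distance between the two laws of the noisy matrices.

**Counting invariants.** Rescale the noisy matrices of the two groups to standard Gaussian vectors $g,g'\in\mathbb R^{mp^2}$. Under the alternative, they are independent. Under the null and given $U$, they are jointly Gaussian, and their cross-covariance is $\rho$ times the operator of conjugation by $U$, where
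$$\rho=\frac{\gamma^2/p^2}{\gamma^2/p^2+\sigma^2}\le\frac{18n\gamma^2}{p^2}.$$

By Mehler's formula, the likelihood ratio given $U$ is the kernel of the operator that acts on Hermite polynomials of degree $j$ as $\rho^j$ times the action of $U$. Averaging over $U$ replaces this action by the orthogonal projection onto its invariants. Taking the squared Hilbert–Schmidt norm gives
$$\chi^2(\text{null}\,\|\,\text{alternative})=\sum_{j\ge1}\rho^{2j}\iota_j,$$
where $\iota_j$ is the dimension of the space of homogeneous polynomials of degree $j$ in $m$ matrices that are invariant under simultaneous orthogonal conjugation.

By Procesi's theorem [17], this space is spanned by products of traces of words in the matrices and their transposes. Such a product is specified by a string of $j$ letters and a set of cuts. Hence $\iota_j\le2^{j-1}(2m)^j\le(8k)^j$.

If the constant in $n$ is small enough, then $8k\rho^2\le1/100$. So $\chi^2\le1/99$, and the samples are at total variation distance at most $0.06+o(1)$. An audit would require distance at least $1/3-o(1)$. This proves Theorem 4.1. ∎

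## C Proof for Section 5

Let $\pi_a$ be the law of $\eta(X,a)$ in group $a$. It belongs to the weakly compact set $\mathcal M$ of laws on $[0,1]$ with mean $\frac12$. Given $Y=1$, the posterior has law $2x\,d\pi_a(x)$. So $\bar\Delta$ is the $\mathsf W_1$ distance between these two tilted laws, and it is a continuous function on $\mathcal M^2$.

For $0<s<1$, we have
$$H_a(s)=2\int x^s(1-x)^{1-s}\,d\pi_a(x),$$
which is continuous in $\pi_a$. By uniqueness of Laplace transforms in the variable $\log\frac x{1-x}$, these values determine $\pi_a$ on $(0,1)$. The total mass and the mean then determine its atoms at $0$ and $1$.

Consider the compact set of pairs of points of $\mathcal M^2$ whose values of $\bar\Delta$ differ by at least $\alpha$. Each such pair is separated by some $H_a(s)$. Compactness gives a finite set of values of $s$ and a tolerance $\xi>0$, both depending only on $\alpha$, such that knowing these $H_a(s)$ within $\xi$ determines $\bar\Delta$ within $\alpha$.

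It remains to estimate (1) for a fixed $s$. By regularity, substituting sample moments in the quadratic term gives error $O(\sqrt{d/n})$ in probability.

For the determinants, note that if $X_0$ and $X_1$ are independent samples from the two classes, then $\sqrt s\,X_0+\sqrt{1-s}\,X_1$ is Gaussian with covariance $\Sigma(s)$. For any Gaussian sample with $n\ge2d$, Bartlett's decomposition shows that $\log\det\hat\Sigma-\log\det\Sigma$ has a known mean and variance $O(d/n)$; see [18]. Subtracting this mean estimates each of the three log determinants in (1) with error $O(\sqrt{d/n})$ in probability.

Since $H_a(s)\le1$, the same error bound holds for $H_a(s)$ itself. Taking $n=C_{\alpha,\kappa}\,d$ and a union bound over both groups and the finitely many values of $s$ proves Proposition 5.1. ∎
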